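# On the Volume of High-Frequency Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are believed to prefer low frequencies partly because few parameter settings express high ones. We determine how few, at every width, depth and input dimension. For a ReLU network on $\mathbb R^d$ with $L$ hidden layers of width $n$, the Gaussian volume of the parameters that put a fixed amount of energy above frequency $k$ is $\exp(-k^{o(1)}I)$, where

$$I=\min\Big\{k^{d+3},\ (nk^3)^{1/2},\ (n^Lk^3)^{1/(L+1)}\Big\}.$$

The first term is the infinite-width prediction, and the other two describe networks whose features adapt. It follows that Bayesian and Langevin training have a spectral bias at every width, and we find the exact exponent of the highest frequency they can learn.

## 1. Introduction

Rahaman et al. (2019) observed that ReLU networks fit low frequencies before high ones. They proposed that this *spectral bias* is already present in the parameterization, with high-frequency networks occupying little volume in parameter space. In support, they bounded that volume by an inverse power of the frequency for a fixed architecture. The sharp learning rates found since then mostly concern infinitely wide networks, for which the problem reduces to the eigenvalues of a fixed kernel.

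A fixed kernel cannot settle the volume question. Expressing a high frequency is a rare event, and the likeliest way for it to happen may be for the kernel itself to change. We therefore let width and frequency vary independently and find the rate of this event for all their values. The main task is to show that no arrangement of the hidden layers does better than three explicit constructions.

### Contributions

1. We determine the logarithmic volume of high-frequency networks up to a factor $k^{o(1)}$, uniformly in the width (Section 2).
2. We deduce a spectral bias for Bayesian inference and for Langevin training at all times, with no kernel approximation, and give a target for which it is sharp (Section 3).
3. We locate the width at which the kernel prediction fails and the width at which depth begins to matter (Section 4).

## 2. Fourier analysis of random ReLU networks

### 2.1. Preliminaries

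Let $\sigma(u)=\max(u,0)$. We study the network

$$h^0(x)=(x,1),\qquad h^\ell(x)=\Big(\sqrt{2/n}\,\sigma\big(W^\ell h^{\ell-1}(x)\big),\,1\Big),\qquad f_\theta(x)=\langle W^{L+1},h^L(x)\rangle ,$$

where $x\in\mathbb R^d$ and $W^1,\dots,W^L$ have $n$ rows. The constant coordinates supply the biases. We measure volume by the standard Gaussian law $\pi$ of $\theta=(W^1,\dots,W^{L+1})$. This is the He scaling, with standard Gaussian input weights and biases.

Fix a smooth window $0\le\chi\le1$ that is supported in the unit ball $\mathbb B$ and equals $1$ on $|x|\le1/2$. Let $P_k$ be the projection of $L^2(\mathbb R^d)$ onto frequencies $|\xi|>k$, and set

$$E_k(f)=\|P_k(\chi f)\|_2 .$$

For a vector-valued function $h$ we use two quantities:

$$E_k(h)^2=\sum_iE_k(h_i)^2,\qquad \lambda_k(h)=\sup_{|v|\le1}E_k(\langle v,h\rangle)\le E_k(h).$$

The first is the total high-frequency energy of a layer. The second measures how much of it a single readout can extract.

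Throughout, $k\ge2$ and $\Omega$ is the ball of radius $2$. Constants $c,C$ may depend on $d,L,\chi$ and on fixed parameters such as $s,\delta,\epsilon,A$, but never on $n,k$ or $p$. We write

$$I(n,k)=\min\Big\{k^{d+3},\ (nk^3)^{1/2},\ (n^Lk^3)^{1/(L+1)}\Big\}.$$

### 2.2. The Volume Law

We need three lemmas, which are proved in Appendices A–C. The first controls the total energy.

**Lemma 1.** *Let $1\le s<3/2$ and $p\ge1$. With probability at least $1-Ce^{-p}$, for each $\ell\le L$ the supremum, Lipschitz constant and $H^s$ norm of $h^\ell$ on $\Omega$ are at most $C(1+p/n)^{\ell/2}$. In particular $E_k(h^L)^2\le Ck^{-2s}(1+p/n)^L$.*

The second is the main step. It says that, apart from an event of probability about $e^{-p}$, at most a fraction of about $k^{-d}+p/n$ of this energy lies in any one direction.

**Lemma 2.** *Let $\delta>0$ and $1\le p\le n$. With probability at least $1-Ce^{-p}$,*

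$$\lambda_k(h^L)^2\le Ck^{-3+\delta}\Big(k^{-d}+\frac pn\Big).$$

The third concerns the ridge function

$$g_k(x)=A\sqrt k\,\sigma(1-k|x_1|),$$

where $A>0$ is fixed. Its $L^2(\mathbb B)$ norm is of order $A$, and its energy lies at frequencies of order $k$.

**Lemma 3.** *Let $\epsilon>0$. For all $n\ge3$ and $k\ge C$,*

$$\pi\big(\|f_\theta-g_k\|_{L^2(\mathbb B)}\le\epsilon\big)\ge\exp\big(-C\,I(n,k)\log k\big).$$

These combine to give our main result.

**Theorem 1.** *Fix $d,L\ge1$ and $\epsilon,\delta>0$. For every $n\ge3$ and $k\ge C$,*

$$k^{-\delta}I(n,k)\ \le\ -\log\pi\big(E_k(f_\theta)\ge\epsilon\big)\ \le\ C\,I(n,k)\log k. \tag{1}$$

*Moreover, for every $p\ge1$, with probability at least $1-Ce^{-p}$,*

$$E_k(f_\theta)^2\le Ck^\delta\left[\frac p{k^{d+3}}+\frac1{k^3}\Big(1+\frac{p^2}n+\frac{p^{L+1}}{n^L}\Big)\right]. \tag{2}$$

**Discussion.** Lemma 2 does not follow directly from closeness to the infinite-width limit. At probability $e^{-p}$ the kernel of a layer can move by $\sqrt{p/n}$, which is far larger than the eigenvalue we need to bound. We show that the first-order effect of this movement only passes on high frequencies already present in the previous layer. New ones appear at second order, and this gives $p/n$ in place of its square root.

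Rahaman et al. posed the question for a cube of parameters and a single Fourier coefficient. A fixed cube contains no high-frequency networks once $k$ is large, which is why we use the initialization law and keep track of the width. Our upper bound on the volume also holds for their single-coefficient event (Appendix D).

## 3. Training Cannot Outrun Volume

Let $\mu$ be any probability measure on $\mathbb B\times\mathbb R$ with $\int y^2d\mu$ bounded by a fixed constant. Finite training sets are included. Define

$$\mathcal L(\theta)=\int(f_\theta(x)-y)^2d\mu(x,y),\qquad d\pi_\beta\propto e^{-\beta\mathcal L}d\pi .$$

For a training set with a Gaussian likelihood, $\pi_\beta$ is the Bayesian posterior, and $\beta$ is proportional to the sample size. It is also the equilibrium of gradient flow with noise and weight decay:

$$d\theta=-(\nabla\mathcal L+\theta/\beta)\,dt+\sqrt{2/\beta}\,dB_t .$$

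**Theorem 2.** *Fix $\epsilon,\delta>0$, and let $n\ge3$ and $k\ge C$.*

*(a) Let $Q$ be $\pi_\beta$, or the law at any time of a Markov process that starts from $\pi$ and leaves $\pi_\beta$ invariant. Then*

$$Q\big(E_k(f_\theta)\ge\epsilon\big)\le\frac{C(1+\beta)k^\delta}{I(n,k)}.$$

*(b) If $x$ is uniform on $\mathbb B$, $y=g_k(x)$ and $\beta\ge C\,I(n,k)\log k$, then $\pi_\beta(\mathcal L>\epsilon)\le1/k$.*

**Discussion.** Part (a) puts no restriction on the data, the training time or the movement of the features. Part (b) shows that its threshold is attained. Solving $I(n,k)=\beta$, we find that the highest learnable frequency is, up to subpolynomial factors,

$$k_*(\beta)=\max\left\{\beta^{1/(d+3)},\ \Big(\frac{\beta^2}n\Big)^{1/3},\ \Big(\frac{\beta^{L+1}}{n^L}\Big)^{1/3}\right\}. \tag{3}$$

## 4. Width and Depth Pull in Opposite Directions

The rate in Theorem 1 has three phases. The last two coincide when $L=1$.

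| Width | Rate $I(n,k)$ | Attained by changing |
|---|---|---|
| $n\ge k^{2d+3}$ | $k^{d+3}$ | the output layer alone |
| $k^3\le n\le k^{2d+3}$ | $(nk^3)^{1/2}$ | three neurons of the last hidden layer |
| $n\le k^3$ | $(n^Lk^3)^{1/(L+1)}$ | a narrow chain through every layer |

**Discussion.** First, width strengthens the spectral bias. The infinite-width limit describes its strongest form, and is accurate only from width $k^{2d+3}$ on. In terms of (3), the kernel bandwidth is correct exactly when $n\ge\beta^{2-3/(d+3)}$, up to subpolynomial factors. A width much larger than $\beta$ is therefore not enough.

Second, the input dimension appears only in the first phase. Once features adapt, it drops out of the exponent.

Third, depth weakens the bias, but only when $n<k^3$, or equivalently $\beta>n$. Above that width all fixed depths have the same exponent. Below it, each further layer multiplies the bandwidth by $(\beta/n)^{1/3}$.

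## 5. Related Work

Spectral bias was reported by Rahaman et al. (2019) and Xu et al. (2019). Its kernel theory was developed by Basri et al. (2019), Cao et al. (2021) and Bietti and Bach (2021), building on Cho and Saul (2009) and Bach (2017). Our first phase recovers the known eigenvalue decay $k^{-d-3}$ of the limiting covariance. Outside that limit, Luo et al. (2021) bound high-frequency components for a fixed architecture, and Zhang et al. (2023) study slow learning in shallow networks. Nakhleh and Nowak (2026) show that depth barely enlarges norm-bounded univariate ReLU classes.

The idea that parameter volume explains inductive bias is developed by Valle-Pérez et al. (2019), Chiang et al. (2023) and Teney et al. (2024). Buzaglo et al. (2024) bound volumes from below by embedding a narrow network in a wide one, and our third construction uses their idea. Closest in spirit are Rubin et al. (2025), who predict sample complexity by heuristically comparing the large-deviation costs of kernel behaviour and of neuron specialization. Our first two constructions are patterns of this kind. Lemmas 1 and 2 supply a converse that holds over all patterns.

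On the probabilistic side, Vladimirova et al. (2019) found depth-dependent stretched-exponential tails at a single input. Quantitative Gaussian approximations (Basteri and Trevisan, 2024; Favaro et al., 2025) have errors polynomial in $1/n$, which at polynomial widths far exceed the probabilities in (1). The large deviation principles of Macci et al. (2024), Vogel (2024) and Andreis et al. (2025) send $n\to\infty$ for a fixed event after rescaling, so they do not cover frequencies that grow with the width. To our knowledge, (1) is the first two-sided estimate that is uniform in both. The entropy argument in Theorem 2(a) is due to Harel et al. (2025).

## 6. Conclusion

High-frequency networks occupy a stretched-exponentially small volume at every width, and the exponent determines the bandwidth of Bayesian and Langevin training.

Three questions remain open. We have not removed the factor $k^{o(1)}$. Outside the kernel phase, we prove sharpness for the ridge functions $g_k$, and a pure sinusoid may cost more. Finally, Theorem 2 does not cover noiseless gradient descent.

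## References

- Andreis, Bassetti, Hirsch (2025). LDP for the covariance process in fully connected neural networks. Preprint.
- Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Basri, Jacobs, Kasten, Kritchman (2019). The convergence rate of neural networks for learned functions of different frequencies. arXiv:1906.00425.
- Basteri, Trevisan (2024). Quantitative Gaussian approximation of randomly initialized deep neural networks. *Machine Learning*.
- Bietti, Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Bourdaud, Meyer (1991). Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97.
- Buzaglo et al. (2024). How uniform random weights induce non-uniform bias. *ICML*.
- Cao, Fang, Wu, Zhou, Gu (2021). Towards understanding the spectral bias of deep learning. *IJCAI*.
- Chiang et al. (2023). Loss landscapes are all you need. *ICLR*.
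- Cho, Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- Favaro, Hanin, Marinucci, Nourdin, Peccati (2025). Quantitative CLTs in deep neural networks. *Probab. Theory Relat. Fields*.
- Harel, Wolanowsky, Vardi, Srebro, Soudry (2025). Temperature is all you need for generalization in Langevin dynamics and other Markov processes. Preprint.
- Luo, Ma, Xu, Zhang (2021). Theory of the frequency principle for general deep neural networks. *CSIAM Trans. Appl. Math.*
- Macci, Pacchiarotti, Torrisi (2024). Large and moderate deviations for Gaussian neural networks. Preprint.
- Nakhleh, Nowak (2026). Deep neural variation spaces. arXiv:2607.05546.
- Oswald (1992). On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.* 33.
- Panchenko (2003). Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.* 31.
- Pinelis, Sakhanenko (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30.
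- Rahaman et al. (2019). On the spectral bias of neural networks. *ICML*; arXiv:1806.08734.
- Rubin, Davidovich, Ringel (2025). Mitigating the curse of detail: scaling arguments for feature learning and sample complexity. Preprint.
- Teney et al. (2024). Neural redshift: random networks are not random functions. *CVPR*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Valle-Pérez, Camargo, Louis (2019). Deep learning generalizes because the parameter-function map is biased towards simple functions. *ICLR*.
- Vladimirova, Verbeek, Mesejo, Arbel (2019). Understanding priors in Bayesian neural networks at the unit level. *ICML*.
- Vogel (2024). Large deviations of Gaussian neural networks with ReLU activation. Preprint.
- Xu, Zhang, Xiao (2019). Training behavior of deep neural network in frequency domain. *ICONIP*.
- Zhang, Zhao, Zhong, Zhou (2023). Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301.

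## A. Total High-Frequency Energy

### A.1. Results Used

We give $H^s(\Omega)$ the quotient norm from $H^s(\mathbb R^d)$. Squared norms of vector-valued functions are summed over coordinates. Besides standard Gaussian concentration, we use three published results.

**(R1)** For $0\le s<3/2$ and real $g$, we have $\|\sigma(g)\|_{H^s(\mathbb R^d)}\le C\|g\|_{H^s(\mathbb R^d)}$ (Bourdaud and Meyer, 1991; Oswald, 1992). The same bound follows on $\Omega$ by restriction.

**(R2)** Let $X_1,\dots,X_n$ be i.i.d. in a Hilbert space, with $\mathbb Ee^{\|X_1\|/C}\le2$. For $1\le q\le n$, we have $\|\frac1n\sum X_i-\mathbb EX_1\|\le C'\sqrt{q/n}$ with probability at least $1-2e^{-q}$ (Pinelis and Sakhanenko, 1986).

**(R3)** Let $X_i$ be independent positive semidefinite $D\times D$ matrices of norm at most $R$. Then $\|\sum X_i\|\le2\|\sum\mathbb EX_i\|+R(q+\log D)$ with probability at least $1-e^{-q}$. This is the matrix Chernoff bound (Tropp, 2012).

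### A.2. Proof of Lemma 1

With probability at least $1-Le^{-p}$, every hidden layer has $\|W^\ell\|_{\rm op}\le C(\sqrt n+\sqrt p)$. Applying (R1) in each coordinate gives

$$\|h^\ell\|_{H^s}\le C+Cn^{-1/2}\|W^\ell\|_{\rm op}\|h^{\ell-1}\|_{H^s}.$$

The supremum and the Lipschitz constant obey the same recursion. Finally, $E_k(g)\le Ck^{-s}\|g\|_{H^s(\Omega)}$. ∎

## B. Proof of Lemma 2

It suffices to prove the lemma with $k^{C\delta}$ in place of $k^\delta$, for $\delta\le1/2$, where the constant in the exponent depends only on $d$. Bounded $k$ is covered by Lemma 1, so we take $k$ large. Put

$$s=\tfrac32-\delta,\quad \eta=\frac{2^L}k,\quad r=\eta^{1-\delta},\quad q=p+nk^{-d}+(2d+6)\log k,\quad \tau^2=\frac{q\log k}n .$$

We will prove

$$\lambda_k(h^L)^2\le C\big(r^{d+3}+\tau^2\eta^{2s}\big), \tag{4}$$

which implies the claim.

We work on the event of Lemma 1. Since $p\le n$, all norms in that lemma are at most $C$. If $\tau$ exceeds a small constant, (4) follows from $\lambda_k\le E_k$. We therefore assume that $\tau$ is small, and in particular that $q\le n$.

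Probability estimates for a layer are always made conditionally on the previous layer, on the event that the previous layer satisfies these norm bounds. The preactivations $z_1,\dots,z_n$ are then i.i.d. Gaussian fields, and $\|z_i\|_{H^s}$ is sub-Gaussian with constant $C$.

### B.1. A Self-Normalized Estimate

**Lemma 4.** *Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)$, where $\mathbb EX^2<\infty$ and $Y$ is sub-Gaussian with constant $C$. Let $T$ be a large constant multiple of $\sqrt{\log k}$. With probability at least $1-Ce^{-q}$,*

$$\sum_iY_i^2\,1_{|Y_i|>T}\le Cq, \tag{5}$$

$$\Big|\frac1n\sum_iX_iY_i-\mathbb EXY\Big|\le C\tau\Big(\frac1n\sum_iX_i^2+\mathbb EX^2\Big)^{1/2}. \tag{6}$$

*Proof.* The choice of $T$ gives $\mathbb E\exp(cY^21_{|Y|>T})\le1+k^{-d}$. Since $nk^{-d}\le q$, Markov's inequality gives (5). It also follows that $\mathbb EY^21_{|Y|>T}\le Cq/n$. By Cauchy–Schwarz, the part of (6) with $|Y|>T$ satisfies the stated bound.

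For the rest, put $V_i=X_iY_i1_{|Y_i|\le T}$ and symmetrize as in Panchenko (2003). With probability at least $1/2$, an independent copy $V'$ satisfies

$$\Big|\sum(V_i'-\mathbb EV)\Big|\le2(n\mathbb EV^2)^{1/2},\qquad \sum V_i'^2\le4n\mathbb EV^2 .$$

By Hoeffding's inequality for random signs, $|\sum(V_i-V_i')|^2>2q\sum(V_i-V_i')^2$ has probability at most $2e^{-q}$. Hence

$$\Big|\sum(V_i-\mathbb EV)\Big|\le6\sqrt q\,\Big(\sum V_i^2+n\mathbb EV^2\Big)^{1/2}$$

except with probability $4e^{-q}$. Now use $|V_i|\le T|X_i|$. ∎

### B.2. The Kernel Recursion

Let $K^\ell(x,y)=\langle h^\ell(x),h^\ell(y)\rangle$. For a centered Gaussian field $z$ with covariance $K$, define

$$N(K)(x,y)=\mathbb E\,\sigma\big(-z(x)z(y)\big).$$

This vanishes on the diagonal. By symmetry, $2\mathbb E\,\sigma(z(x))\sigma(z(y))=\mathbb E\,\sigma(z(x)z(y))=K(x,y)+N(K)(x,y)$. Therefore

$$K^{\ell+1}=1+K^\ell+N(K^\ell)+\Xi^{\ell+1}, \tag{7}$$

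where $\Xi^{\ell+1}$ is $\frac2n\sum_i\sigma(z_i)\otimes\sigma(z_i)$ minus its conditional mean. Let $\bar K^\ell$ solve (7) without the $\Xi$ terms, starting from $\bar K^0=K^0$. This is the infinite-width kernel.

The map $N$ is singular near the diagonal, so we rescale. For $0<t\le4$ define

$$\Gamma_t[K](x,y)=\begin{pmatrix}K(x,x)&\frac{K(x,y)-K(x,x)}t\\[2pt] \frac{K(x,y)-K(x,x)}t&\frac{K(x,x)-2K(x,y)+K(y,y)}{t^2}\end{pmatrix}.$$

This is linear in $K$, and it is the covariance of $\big(z(x),(z(y)-z(x))/t\big)$. Thus

$$N(K)=t^3F_t(\Gamma_t[K]),\qquad F_t(\Gamma)=t^{-3}\,\mathbb E_{(Z,Z')\sim\mathcal N(0,\Gamma)}\,\sigma\big(-Z(Z+tZ')\big).$$

The integrand satisfies

$$\sigma\big(-Z(Z+tZ')\big)\le t^2Z'^2\,1_{|Z|\le t|Z'|}. \tag{8}$$

Differentiating the Gaussian density in $\Gamma$ and using (8), we see that $F_t$ and all its derivatives are bounded on compact sets of positive definite matrices, *uniformly in $t$*. The recursion (7) becomes

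$$\Gamma_t[K^{\ell+1}]=\Phi_t(\Gamma_t[K^\ell])+\Gamma_t[\Xi^{\ell+1}],\qquad \Phi_t(\Gamma)=\Gamma+\begin{pmatrix}1&t^2F_t(\Gamma)\\ t^2F_t(\Gamma)&-2tF_t(\Gamma)\end{pmatrix}. \tag{9}$$

Consider the region

$$|x|\le2,\qquad y=x+te,\qquad \tfrac12\le|e|\le2. \tag{10}$$

There $\Gamma_t[\bar K^0]$ is the Gram matrix of $(x,1)$ and $(e,0)$, so it is uniformly positive definite. Since $\sigma(z)=(z+|z|)/2$ and the two summands are uncorrelated, $\bar K^{\ell+1}-\bar K^\ell/2$ is positive semidefinite. Since $F_t\ge0$, the trace of $\Gamma_t[\bar K^\ell]$ grows by at most $1$ per layer. So all $\Gamma_t[\bar K^\ell]$ lie in a fixed compact set $\mathcal C$ of positive definite matrices. By (9) and induction, all their derivatives in $(x,e)$ are bounded uniformly in $t$.

The value $N(K)(x,y)$ is homogeneous of degree one in $(K(x,x),K(y,y),K(x,y))$. For $x\ne y$, its first-order Taylor expansion at $\bar K^\ell$ therefore has no constant term:

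$$N(K^\ell)(x,y)=A_1K^\ell(x,x)+A_2K^\ell(y,y)+A_3K^\ell(x,y)+R^\ell(x,y). \tag{11}$$

The coefficients $A_j=A_j(x,y)$ are deterministic. They can be read from $t^3F_t'(\Gamma_t[\bar K^\ell])$, applied to $\Gamma_t[K^\ell]$. This shows that

$$t^{-1}A_j(x,x+te)\ \text{ and all its derivatives in }(x,e)\text{ are uniformly bounded on (10).} \tag{12}$$

### B.3. The Second-Order Remainder

Put $\zeta(x,y)=\chi(x)\chi(y)\big(1-\chi((x-y)/r)\big)$.

**Lemma 5.** *With probability at least $1-Ce^{-p}$, for all $\ell<L$,*

$$\big\|(P_{1/\eta}\otimes P_{1/\eta})(\zeta R^\ell)\big\|_{L^2(\mathbb R^{2d})}\le C\big(\tau^2\eta^{2s}+k^{-d-3}\big).$$

*Proof.* **Step 1: second differences.** Let $D_a^2g(x)=g(x+a)-2g(x)+g(x-a)$. For $|\xi|>1/\eta$, the average of $(2-2\cos a\cdot\xi)^2$ over $|a|\le\eta$ is at least $c$. By Plancherel, it suffices to bound $(D_a^2\otimes D_b^2)(\zeta R^\ell)(x,y)$ in $L^2$, using Lebesgue measure in $x,y$ and uniform probability measures on $|a|,|b|\le\eta$.

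Call $(x,y,a,b)$ a *stencil*. Set $t=|x-y|$, and let $x_i=x+ia$ and $y_j=y+jb$ for $i,j\in\{-1,0,1\}$. Only stencils with $|x|,|y|\le1+\eta$ and $t\ge r/2-2\eta\ge4\eta$ contribute. For these, every pair $(x_i,y_j)$ lies in the region (10). Define

$$m(x,a)^2=\eta^3+\sum_{\ell=1}^L\Big(|D_a^2h^\ell(x)|^2+\mathbb E\big[|D_a^2h^\ell(x)|^2\,\big|\,h^{\ell-1}\big]\Big),$$

$$M=\tau^{-1}\sum_{\ell=1}^L\big|(D_a^2\otimes D_b^2)\Xi^\ell(x,y)\big|.$$

Write $m=m(x,a)$ and $m'=m(y,b)$.

The operator $D_a^2$ has norm at most $C\eta^s$ from $H^s(\Omega)$ to $L^2(|x|\le1+\eta)$. Lemma 1 and (R1) therefore give $\int m^2dx\le C\eta^{2s}$. In the Hilbert tensor product $H^s\otimes H^s$, we have $\|\sigma(z_i)\otimes\sigma(z_i)\|\le C\|z_i\|^2_{H^s}$. So (R2) gives $\|\Xi^\ell\|_{H^s\otimes H^s}\le C\tau$. Hence, with probability at least $1-Ce^{-p}$,

$$\|mm'+M\|_{L^2}\le C\eta^{2s}. \tag{13}$$

**Step 2: a norm on arrays.** Fix a stencil and introduce the weights

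$$(u_0,u_1,u_2)=\big(1,\ \eta/t,\ m/t^{3/2}\big),\qquad (u_0',u_1',u_2')=\big(1,\ \eta/t,\ m'/t^{3/2}\big).$$

Since $m,m'\ge\eta^{3/2}$ and $t\ge\eta$, we have $u_1^2\le u_2$ and $u_1'^2\le u_2'$. Set $w_{\alpha\gamma}=u_\alpha u'_\gamma$, except that

$$w_{22}=(mm'+M)/t^3\ \ge\ u_2u_2' .$$

For an array $X=(X_{ij})$ with $i,j\in\{-1,0,1\}$, let $\|X\|_*$ be the least number such that every forward difference of order $\alpha\le2$ in $i$ and $\gamma\le2$ in $j$ is at most $w_{\alpha\gamma}\|X\|_*$ in size. The entries may be matrices.

Let $\Psi$ be smooth, with all derivatives of positive order bounded, and let it act entrywise. We claim that $\|XY\|_*\le C\|X\|_*\|Y\|_*$, and that if $\|X\|_*,\|Y\|_*\le C$, then

$$\begin{aligned}\|\Psi(X)-\Psi(Y)\|_*&\le C\|X-Y\|_*,\\ \|\Psi(X)-\Psi(Y)-\Psi'(Y)(X-Y)\|_*&\le C\|X-Y\|_*^2.\end{aligned} \tag{14}$$

To see this, interpolate each array by a biquadratic polynomial on $[-1,1]^2$. Its derivative of order $(\alpha,\gamma)$ is at most $Cw_{\alpha\gamma}$ times the norm of the array. Conversely, differences of a smooth function are averages of its derivatives. A product of weights whose orders sum to $(\alpha,\gamma)$ is at most $w_{\alpha\gamma}$. The Leibniz rule now gives the product bound. The chain rule shows that a bounded function with bounded derivatives, applied to arrays of bounded norm, has bounded norm. Taylor's formula with integral remainder then gives (14).

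Let $\Gamma^\ell$ and $\bar\Gamma^\ell$ be the arrays of values of $\Gamma_t[K^\ell]$ and $\Gamma_t[\bar K^\ell]$ at $(x_i,y_j)$, with $t$ held fixed. Near the stencil, derivatives of order $\alpha$ of $\Gamma_t[\bar K^\ell]$ and of $\zeta$ are at most $Ct^{-\alpha}$. Hence $\|\bar\Gamma^\ell\|_*\le C$ and $\|\zeta\|_*\le C$.

**Step 3: the sampling error.** Regard $\Xi^\ell$ as a bilinear form on linear combinations of point evaluations $\delta_x$. Call the following functionals *simple*:

$$\delta_{x_i},\qquad \frac{\delta_{y_j}-\delta_{x_i}}t,\qquad \frac{\delta_{x_{i+1}}-\delta_{x_i}}\eta,\qquad \frac{\delta_{y_{j+1}}-\delta_{y_j}}\eta .$$

For simple $\phi$ we have $|\phi(\sigma(z))|\le|\phi(z)|$. The right side is sub-Gaussian with constant $C$, because $h^{\ell-1}$ is bounded and Lipschitz.

Let $S=\delta_{x_1}-2\delta_{x_0}+\delta_{x_{-1}}$, and define $S'$ in the same way at $y$. Apply (6) with $Y=\phi(\sigma(z))$. Except with probability $Ce^{-q}$, for every layer and all simple $\phi,\phi'$,

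$$|\Xi^\ell(\phi,\phi')|\le C\tau,\qquad|\Xi^\ell(S,\phi)|\le C\tau m,\qquad|\Xi^\ell(S',\phi)|\le C\tau m'. \tag{15}$$

Call the stencil *good* if (15) holds. We always have $|\Xi^\ell(S,S')|\le\tau M$, by the definition of $M$.

Each entry of $\Gamma_t[\Xi^\ell](x_i,y_j)$ has the form $\Xi^\ell(U,V)$, where $U$ and $V$ are $\delta_{x_i}$ or $(\delta_{y_j}-\delta_{x_i})/t$. The differences of $U$ and $V$ are as follows:

- First differences are simple functionals multiplied by $O(\eta/t)$.
- Pure second differences are $S$ or $S'$ multiplied by $O(1/t)$.
- Mixed differences vanish.

Since $t\le4$, the discrete Leibniz rule gives $\|\Gamma_t[\Xi^\ell]\|_*\le C\tau$ on every good stencil.

**Step 4: propagation.** Cut $F_t$ off smoothly outside a neighbourhood of $\mathcal C$, so that (14) applies to $F_t$ and $\Phi_t$. We have $\Gamma^0=\bar\Gamma^0$. On a good stencil, (9), (14) and Step 3 give inductively

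$$\|\Gamma^\ell-\bar\Gamma^\ell\|_*\le C\tau .$$

Because $\tau$ is small, the entries of $\Gamma^\ell$ stay at each step in the region where the cutoff has no effect. On the stencil,

$$R^\ell=t^3\big[F_t(\Gamma^\ell)-F_t(\bar\Gamma^\ell)-F_t'(\bar\Gamma^\ell)(\Gamma^\ell-\bar\Gamma^\ell)\big].$$

So (14) gives $\|\zeta R^\ell\|_*\le Ct^3\tau^2$. In particular,

$$\big|(D_a^2\otimes D_b^2)(\zeta R^\ell)(x,y)\big|\le C\tau^2(mm'+M).$$

By (13), good stencils contribute at most $C\tau^2\eta^{2s}$ to the $L^2$ norm.

By Fubini's theorem and Markov's inequality, the remaining stencils have measure at most $k^{-2d-6}$, except with probability $Ce^{-q}k^{2d+6}\le Ce^{-p}$. By (11) and (12), $|\zeta R^\ell|\le C$ everywhere. These stencils therefore contribute at most $Ck^{-d-3}$. ∎

### B.4. Induction over Layers

Fix $\ell<L$ and put $\kappa=2^{\ell+1}/\eta$. We show that

$$\lambda_\kappa(h^{\ell+1})^2\le C\big(\lambda_{\kappa/2}(h^\ell)^2+r^{d+3}+\tau^2\eta^{2s}\big). \tag{16}$$

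Call a quantity *negligible* if it is $O(k^{-J})$ for every $J$. Both $\lambda_{1/\eta}(h^0)$ and $E_{1/\eta}(1)$ are negligible, since the functions involved are smooth. So iterating (16) gives (4).

**Removing the sampling.** Put $Y_i=P_\kappa(\chi\sigma(z_i))$, so that $\|Y_i\|\le C\eta^s\|z_i\|_{H^s}$. Up to a negligible term, $\lambda_\kappa(h^{\ell+1})^2$ is the operator norm of $\frac2n\sum Y_i\otimes Y_i$.

By (5), the neurons with $\|z_i\|_{H^s}>T$ contribute at most $C\eta^{2s}q/n$. The other $Y_i$ have norm at most $C\eta^sT$. They also lie within $k^{-d-3}$ of a fixed subspace of dimension $k^C$, obtained by truncating the Fourier series of $\chi\sigma(z_i)$ on a cube containing $\mathbb B$. Projecting onto this subspace and applying (R3), we get, with probability at least $1-Ce^{-q}$,

$$\lambda_\kappa(h^{\ell+1})^2\le C\sup_\psi\iint(\chi\psi)(x)\,\big[1+K^\ell+N(K^\ell)\big](x,y)\,(\chi\psi)(y)\,dx\,dy+C\big(\tau^2\eta^{2s}+k^{-d-3}\big).$$

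The supremum is over real $\psi=P_\kappa\psi$ with $\|\psi\|_2\le1$. The term $1$ is negligible, and $K^\ell$ contributes at most $\lambda_\kappa(h^\ell)^2\le\lambda_{\kappa/2}(h^\ell)^2$. It remains to treat $N(K^\ell)$, which we split using $\chi((x-y)/r)$.

**Near the diagonal.** The bias in $z(x)$ is a standard Gaussian, independent of the other weights, and it cancels in $z(y)-z(x)$. Integrating (8) over the bias gives

$$N(K^\ell)(x,y)\le C\,\mathbb E|z(y)-z(x)|^3\le C|x-y|^3 .$$

By Schur's test, this part contributes at most $Cr^{d+3}$.

**Away from the diagonal.** We use (11). Lemma 5 bounds the contribution of $R^\ell$. For the linear terms, note that on $\mathbb B\times\mathbb B$,

$$\Big(1-\chi\big(\tfrac{x-y}r\big)\Big)A_j=\sum_{t=r,2r,4r,\ldots\le4}\chi(x/2)\Big(\chi\big(\tfrac{x-y}{2t}\big)-\chi\big(\tfrac{x-y}t\big)\Big)A_j .$$

By (12), each summand is $t$ times a uniformly smooth, compactly supported function of $(x,(y-x)/t)$. Fourier inversion therefore writes the sum as

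$$\int e^{i\xi\cdot x+i\xi'\cdot y}\,\nu_j(d\xi,d\xi'),$$

where $\nu_j$ has total variation at most $C\sum t\le C$. Since $\kappa t\ge\eta^{-\delta}$, the mass of $|\nu_j|$ outside $|\xi|,|\xi'|\le\kappa/2$ is negligible. Its contribution is negligible too, because $K^\ell$ is bounded.

For $|\xi|\le\kappa/2$, the function $\psi e^{i\xi\cdot x}$ has spectrum above $\kappa/2$. Hence

$$\Big|\int\psi e^{i\xi\cdot x}\chi h^\ell\,dx\Big|\le\lambda_{\kappa/2}(h^\ell),\qquad\Big|\int\psi e^{i\xi\cdot x}\chi\,dx\Big|\le E_{\kappa/2}(1).$$

The first inequality, used in both variables, bounds the $A_3$ term by $C\lambda_{\kappa/2}(h^\ell)^2$. The second, used in $y$ for $A_1$ and in $x$ for $A_2$, shows that those two terms are negligible. This proves (16), and with it Lemma 2. ∎

## C. Proof of Lemma 3

Norms of functions in this appendix are in $L^2(\mathbb B)$ unless indicated. It suffices to reach an error bounded by a fixed multiple of $\epsilon$. Write

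$$g_k=k^{3/2}\sum_{j=1}^3c_j\,\sigma\big(x_1+(j-2)/k\big),\qquad(c_1,c_2,c_3)=A(1,-2,1).$$

### C.1. Three Observations

**Shifts.** For a standard Gaussian vector, a set $E$ and a fixed vector $\Delta$, Cauchy–Schwarz gives

$$\mathbb P(E+\Delta)\ge\mathbb P(E)^2e^{-|\Delta|^2}. \tag{17}$$

**Small outputs.** Condition on hidden layers with $\|h^L\|_{H^1(\Omega)}\le C$. Then $f_\theta$ is a centered Gaussian with bounded covariance. By compactness of $H^1(\Omega)\to L^2(\mathbb B)$, the eigenvalues after a bounded number of them sum to at most $\epsilon^2/4$. Treating the leading and remaining coordinates separately gives

$$\mathbb P\big(\|f_\theta\|\le\epsilon\mid h^L\big)\ge c. \tag{18}$$

**Passing a function upwards.** Given $v^\ell$ determined by the first $\ell$ layers, put $v^{\ell+1}=(\sqrt{2/n}\,W^{\ell+1}v^\ell,0)$. For a standard Gaussian $w$ we have $2\mathbb E\langle w,v\rangle\sigma(\langle w,h\rangle)=\langle v,h\rangle$. So $\langle v^{\ell+1},h^{\ell+1}(x)\rangle$ has conditional mean $\langle v^\ell,h^\ell(x)\rangle$ and conditional variance at most $C|v^\ell|^2|h^\ell(x)|^2/n$. Also, $|v^{\ell+1}|^2$ has conditional mean $2|v^\ell|^2$.

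By Markov's inequality and Lemma 1, a readout of norm $R$ can thus be reproduced at any higher layer with norm at most $CR$ and error at most $CR/\sqrt n$. The failure probability can be made as small a constant as we wish.

### C.2. The Three Phases

**Case 1: $n\ge k^{2d+3}$.** Smoothing the profile of $g_k$ and multiplying by $\chi(x/2)$ gives $g\in C_c^\infty$ with $\|g-g_k\|\le\epsilon$ and $\|g\|_{H^{(d+3)/2}}\le R:=Ck^{(d+3)/2}$.

We use the standard ridge representation (cf. Bach, 2017). Fourier inversion in polar coordinates gives

$$g(x)=c_d\int_{S^{d-1}}G_e(e\cdot x)\,de,\qquad G_e(u)=\int_{\mathbb R}|\rho|^{d-1}\hat g(\rho e)e^{i\rho u}d\rho .$$

By Plancherel, $\int\|G_e\|_{H^2(\mathbb R)}^2de\le CR^2$. Multiply $G_e$ by a cutoff that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Then $G_e(u)=\int G_e''(b)\sigma(u-b)\,db$.

The Gaussian density is bounded below on $\{\rho(e,-b):1\le\rho\le2,\ |b|\le2\}$. By homogeneity of $\sigma$, there is therefore a function $\alpha$ supported on this set such that

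$$g(x)=\mathbb E\,\alpha(w)\sigma(\langle w,h^0(x)\rangle)\quad\text{on }\mathbb B,\qquad\mathbb E\,\alpha(w)^2\le CR^2 .$$

Let $w_i$ be the rows of $W^1$, and take $v^1=\big((\alpha(w_i)/\sqrt{2n})_i,0\big)$. Its mean squared norm is at most $CR^2$, and its mean squared error as a readout of $g$ is at most $CR^2/n$.

Passing it upwards gives, with constant probability, a readout $v^L$ of norm at most $CR$ and error at most $CR/\sqrt n\le Ck^{-d/2}\le\epsilon$. Shift the output weights by $v^L$. By (17) and (18), the required probability is at least $c\exp(-Ck^{d+3})$.

**Case 2: $C_0k^3\le n\le k^{2d+3}$, with $C_0$ large.** Pass the three affine functions $x_1+(j-2)/k$ from layer $0$ to layer $L-1$. With constant probability we obtain $l_j=\langle v_j,h^{L-1}\rangle$ with $|v_j|\le C$, with error at most $C/\sqrt n$, and with $\|h^{L-1}\|_{H^1(\Omega)}\le C$. Condition on these layers.

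Put $u^2=(nk^3)^{1/2}$. For $j=1,2,3$, let $\Delta$ add $uv_j$ to row $j$ of $W^L$ and $uc_j/\sqrt2$ to entry $j$ of $W^{L+1}$. Write $z_j$ and $o_j$ for the unshifted preactivations and output weights. Pointwise,

$$\Big|f_{\theta+\Delta}-f_\theta-k^{3/2}\sum_jc_j\sigma(l_j)\Big|\le\frac{Cu}{\sqrt n}\sum_j\big(|z_j|+|o_jl_j|\big).$$

By (18) and Markov's inequality, with conditional probability at least $c$ we have $\|f_\theta\|\le\epsilon$ and $\|z_j\|,|o_j|\le C$. On that event,

$$\|f_{\theta+\Delta}-g_k\|\le\epsilon+C(k^3/n)^{1/4}\le2\epsilon .$$

Since $|\Delta|^2\le Cu^2$, (17) gives probability at least $c\exp(-C(nk^3)^{1/2})$.

**Case 3: $3\le n\le C_0k^3$.** Put $u^2=(n^Lk^3)^{1/(L+1)}$. Define $\theta^*$ as follows.

- In each layer $\ell<L$, two neurons carry the nonnegative functions $x_1+1$ and $1$, multiplied by $(u\sqrt{2/n})^\ell$.
- In layer $L$, three neurons form the ReLUs in $g_k$, multiplied by $(u\sqrt{2/n})^L$.
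- Their output weights are $2^{-L/2}uc_j$, and all other weights vanish.

Since $u^{L+1}n^{-L/2}=k^{3/2}$, we have $f_{\theta^*}=g_k$ on $\mathbb B$. Also $|\theta^*|^2\le Cu^2$.

Require the $O(n)$ incoming weights of these neurons and of the output to lie within $k^{-J}$ of their values in $\theta^*$. Require the remaining rows of each layer to form a matrix of norm at most $C\sqrt n$. Since $n,u\le k^C$, all weights and activations are then at most $k^C$, with exponent independent of $J$. Induction along the chosen neurons gives $|f_\theta-g_k|\le k^{C-J}\le\epsilon$ for a large fixed $J$.

This event has probability at least $\exp(-Cu^2-Cn\log k)$. In this range both $u^2$ and $n$ are at most $CI(n,k)$. ∎

## D. Proofs of the Theorems

### D.1. Proof of Theorem 1

Given $h^L$, the quantity $E_k(f_\theta)$ is a $\lambda_k(h^L)$-Lipschitz function of the output weights, and its mean is at most $E_k(h^L)$. With conditional probability at least $1-e^{-p}$,

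$$E_k(f_\theta)\le E_k(h^L)+\sqrt{2p}\,\lambda_k(h^L).$$

For $p\le n$, apply Lemmas 1 and 2. For $p>n$, apply Lemma 1 and $\lambda_k\le E_k$. This proves (2).

For the first inequality in (1), we may take $\delta<3/(L+1)$. Put $p=2k^{-\delta}I(n,k)$, which tends to infinity with $k$, uniformly in $n$. By (2) with $\delta/2$ in place of $\delta$, we have $E_k(f_\theta)^2\le Ck^{-\delta/2}<\epsilon^2$, except with probability $Ce^{-p}\le e^{-p/2}$.

For the second inequality, note that $\chi g_k$ differs from $\chi(0,x_2,\dots,x_d)\,g_k$ by $O(1/k)$ in $L^2$. By scaling in $x_1$, a fixed positive fraction of the energy of the latter function lies in $|\xi_1|>k$. Hence $E_k(g_k)\ge2\epsilon$ for a suitable fixed $A$ and all large $k$. Now apply Lemma 3. ∎

**Remark.** For $|\xi|>2k$, pairing $\chi f_\theta$ with $\chi(x/2)e^{i\xi\cdot x}$ gives

$$|\widehat{\chi f_\theta}(\xi)|\le CE_k(f_\theta)+C_Jk^{-J}\|\chi f_\theta\|_2$$

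for every $J$. For the value of $p$ above, Lemma 1 and Gaussian concentration give $\|\chi f_\theta\|_2\le k^C$ except with probability $Ce^{-p}$. So the parameters with some Fourier coefficient of size $\epsilon$ above frequency $2k$ also have volume at most $\exp(-k^{-\delta}I(n,k))$.

### D.2. Proof of Theorem 2

(a) In both cases $\mathrm{KL}(Q\|\pi_\beta)\le\mathrm{KL}(\pi\|\pi_\beta)$; for the Markov process this is the data processing inequality. For every law $Q'$,

$$\mathrm{KL}(Q'\|\pi_\beta)=\mathrm{KL}(Q'\|\pi)+\beta\,\mathbb E_{Q'}\mathcal L+\log\mathbb E_\pi e^{-\beta\mathcal L}.$$

Since $\mathcal L\ge0$ and $\mathbb E_\pi f_\theta(x)^2=|x|^2+L+1$, we get $\mathrm{KL}(Q\|\pi)\le\beta\,\mathbb E_\pi\mathcal L\le C\beta$. Every event $E$ satisfies

$$Q(E)\le\frac{\mathrm{KL}(Q\|\pi)+\log2}{-\log\pi(E)}.$$

Take $E=\{E_k(f_\theta)\ge\epsilon\}$ and apply (1).

(b) By Lemma 3,

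$$\pi_\beta(\mathcal L>\epsilon)\le\frac{e^{-\beta\epsilon}}{e^{-\beta\epsilon/2}\,\pi(\mathcal L\le\epsilon/2)}\le\exp\big(-\beta\epsilon/2+C\,I(n,k)\log k\big).$$

This is at most $1/k$ when $\beta$ is a large enough multiple of $I(n,k)\log k$. ∎
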